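# Stability of Landmark MDS using chords of a truncated power

Claude

*Autonomous unpublished manuscript*

Running title: Stability of Landmark MDS using chords.

**Abstract:** We give a short proof of the main theorem of de Silva and Tenenbaum on Landmark multidimensional scaling (LMDS), which bounds the first-order response of the embedding matrix and its pseudoinverse to a change in the input distances. The proof compares a truncated power $x^s$ with its chord. The exponent $s=1/2$ gives the embedding, $s=-1/2$ gives the pseudoinverse, and $s=0$ gives the orthogonal matrix that aligns them both. A few further lines yield the best possible constants.

**Keywords:** multidimensional scaling, landmarks, perturbation, matrix functions, eigenvalue gap

## 1 Introduction

Classical multidimensional scaling (MDS) turns a table of distances into a configuration of points in $\mathbb{R}^k$. The Landmark MDS algorithm of de Silva and Tenenbaum [1] makes this affordable for large data sets. It solves an eigenvalue problem for a few landmarks, and then places every other point by means of a fixed matrix. Since measured distances are inexact, one needs to know how far errors can move the landmarks and this matrix.

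Sibson [2] analysed classical MDS to first order, one eigenvector at a time. The main theorem of [1], Theorem 5 there, needs only that the $k$-th eigenvalue be positive and separated from the next. Its proof follows a moving basis of the leading eigenspace. It solves one matrix equation for the motion of the basis, a second for a square root, and a third for an inverse square root.

In this paper we replace those calculations by a single scalar identity. A truncated power of the inner-product matrix does not depend on a choice of eigenvectors, so there is no basis to follow. Its first-order variation is read off from the slopes of chords, and the constants of the theorem are bounds on these slopes. We use only the spectral and singular value decompositions, continuity of eigenvalues, and one-variable calculus. The expansion we obtain is an instance of the Daleckii–Krein formula [3], but we prove it directly.

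Section 2 fixes notation, and Section 3 works out an example which turns out to be extremal. The theorem is stated and proved in Section 4.1, independently of the example, and its constants are sharpened in Section 4.2. Earlier work is discussed in Section 5.

## 2 Landmark MDS

Let $\Delta$ be the symmetric $n\times n$ matrix of squared distances between the landmarks. It need not be Euclidean. Let $H=I-\vec 1\,\vec 1^{\,\mathrm T}/n$ be the orthogonal projection that removes the mean. Two steps of the algorithm concern us.

1. *Classical MDS.* Form $B=-\frac12H\Delta H$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $\vec v_1,\dots,\vec v_n$. Put $V=[\vec v_1\cdots\vec v_k]$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. The landmarks are placed at the columns of
$$L=\Lambda^{1/2}V^{\mathrm T}.$$

2. *Triangulation.* Let $\vec\delta_\mu$ be the average column of $\Delta$. A point $a$ with squared distances $\vec\delta_a$ to the landmarks is placed at
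$$\vec x_a=-\tfrac12L^\sharp(\vec\delta_a-\vec\delta_\mu),\qquad\text{where } L^\sharp=\Lambda^{-1/2}V^{\mathrm T}.\tag{1}$$

We write $g=\lambda_k-\lambda_{k+1}$ for the gap and $\|\cdot\|$ for the Frobenius norm. For a symmetric matrix $A$ and any function $f:\mathbb R\to\mathbb R$, the matrix $f(A)$ is obtained by keeping the eigenvectors and applying $f$ to the eigenvalues. This operation respects sums and products of functions, whether or not they are continuous.

## 3 Example: landmarks on the coordinate axes

Choose any numbers $\lambda_1\ge\dots\ge\lambda_k>\lambda_{k+1}\ge0$. Place $n=2k+2$ landmarks in $\mathbb R^{k+1}$, at positions $\pm\sqrt{\lambda_i/2}$ on the $i$-th axis. Then $B=\sum_{i\le k+1}\lambda_i\vec v_i\vec v_i^{\,\mathrm T}$, where $\vec v_i=(\vec e_{2i-1}-\vec e_{2i})/\sqrt2$ in the standard basis of $\mathbb R^n$. Perturb $\Delta$ to $\Delta+t\phi$, where
$$\phi=-2(\vec v_k\vec v_{k+1}^{\,\mathrm T}+\vec v_{k+1}\vec v_k^{\,\mathrm T}),\qquad\|\phi\|=2\sqrt2 .$$
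This changes four positive squared distances by $\pm t$ and leaves the diagonal zero.

Since $H\phi H=\phi$, the matrix $B$ changes only on the plane of $\vec v_k$ and $\vec v_{k+1}$, where it becomes
$$\begin{bmatrix}\lambda_k&t\\ t&\lambda_{k+1}\end{bmatrix}.$$
The larger eigenvalue of this block is $\lambda_k+\mathrm O(t^2)$. Its eigenvector is $\vec v_k\cos\theta+\vec v_{k+1}\sin\theta$, where $\theta=\frac12\arctan(2t/g)$. Thus $L$ and $L^\sharp$ annihilate $\vec v_{k+1}$, while their perturbed versions send it to vectors of respective lengths
$$\lambda_k^{1/2}\,|t|/g+\mathrm O(t^2)\qquad\text{and}\qquad\lambda_k^{-1/2}\,|t|/g+\mathrm O(t^2).\tag{2}$$
No orthogonal change of coordinates in $\mathbb R^k$ alters these lengths.

The rates in (2) are the slopes of the chords from $(\lambda_{k+1},0)$ to $(\lambda_k,\lambda_k^{\pm1/2})$. We show next that such slopes govern every perturbation.

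## 4 Analysis

### 4.1 The stability theorem

**Theorem 1 (de Silva and Tenenbaum [1, Theorem 5])** *Assume $\lambda_k>\max(0,\lambda_{k+1})$, and let $\hat\Delta=\Delta+t\phi+\mathrm O(t^2)$ be symmetric. For small $t$, the matrices that the algorithm computes from $\hat\Delta$ in place of $B$, $L$, $L^\sharp$ can be written as $\hat B$, $Q\hat L$, $Q\hat L^\sharp$, where $Q=Q(t)$ is orthogonal and*
$$\hat B=B+t\beta+\mathrm O(t^2),\qquad\hat L=L+t\chi+\mathrm O(t^2),\qquad\hat L^\sharp=L^\sharp+t\psi+\mathrm O(t^2).$$
*The coefficients satisfy $\|\beta\|\le\|\phi\|/2$ and*
$$\|\chi\|\le\left[\frac1{4\lambda_k^{1/2}}+\frac{\lambda_1^{1/2}}{2g}\right]\|\phi\|,\qquad\|\psi\|\le\left[\frac1{4\lambda_k^{3/2}}+\frac1{2\lambda_k^{1/2}g}\right]\|\phi\|.$$

As in [1], stability passes from the landmarks to the other points.

**Corollary 2 ([1, Corollary 6])** *If also $\hat\delta_a=\vec\delta_a+t\vec\zeta_a+\mathrm O(t^2)$, then LMDS places $a$ at $\vec x_a-\frac t2(L^\sharp\vec\zeta_a+\psi\vec\delta_a)+\mathrm O(t^2)$, up to an isometry of $\mathbb R^k$ that is the same for all $a$.*

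*Proof.* Apply (1) to the perturbed data, multiply by $Q^{\mathrm T}$, and subtract the vector $\frac12(\hat L^\sharp\hat\delta_\mu-L^\sharp\vec\delta_\mu)$. □

*Proof of Theorem 1.* Take $\beta=-\frac12H\phi H$. Then $E:=\hat B-B=t\beta+\mathrm O(t^2)$, and $\|\beta\|\le\|\phi\|/2$ because $H$ is an orthogonal projection.

Fix $c$ with $\max(0,\lambda_{k+1})<c<\lambda_k$. For $s\in\{-\frac12,0,\frac12\}$ define the truncated power
$$f_s(x)=\begin{cases}x^s,&x>c,\\0,&x\le c.\end{cases}$$
Let $m_{ij}=m_{ij}(s)$ be the slope of the chord of $f_s$ between $\lambda_i$ and $\lambda_j$, or of the tangent if $\lambda_i=\lambda_j$. Define a $k\times n$ matrix $X_s$ by its action on the eigenvectors:
$$[X_s\vec v_j]_i=m_{ij}\,\vec v_i^{\,\mathrm T}\beta\vec v_j\qquad(i\le k,\ j\le n).$$

**Lemma 3** $\;V^{\mathrm T}f_s(\hat B)=\Lambda^sV^{\mathrm T}+tX_s+\mathrm O(t^2)$.

*Proof.* Fix $i\le k$ and $j\le n$, and write $f_s$ as its chord plus a remainder:
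$$f_s(x)=\lambda_i^s+m_{ij}(x-\lambda_i)+(x-\lambda_i)\,r(x)\,(x-\lambda_j).\tag{3}$$
This defines $r$ except at $\lambda_i$ and $\lambda_j$, where (3) holds regardless and we set $r=0$. The function $r$ is bounded on $\mathbb R$. Near those two points this is Taylor's theorem, since $f_s$ is smooth there. Away from them it holds because $f_s$ is locally bounded and grows at most linearly.

Substitute $\hat B$ for $x$ in (3). Since $(\hat B-\lambda_jI)\vec v_j=E\vec v_j$, and likewise for $i$, we get
$$\vec v_i^{\,\mathrm T}f_s(\hat B)\vec v_j=\lambda_i^s\,\vec v_i^{\,\mathrm T}\vec v_j+m_{ij}\,\vec v_i^{\,\mathrm T}E\vec v_j+(E\vec v_i)^{\mathrm T}r(\hat B)(E\vec v_j).\tag{4}$$
The middle term is $t[X_s\vec v_j]_i+\mathrm O(t^2)$. The last has absolute value at most $\|E\|^2\sup|r|=\mathrm O(t^2)$. □

For small $t$, continuity shows that exactly $k$ eigenvalues of $\hat B$ exceed $c$. Let $\hat\Lambda$ and $\hat V$ hold these eigenvalues and whichever orthonormal eigenvectors the algorithm selects. Then $f_s(\hat B)=\hat V\hat\Lambda^s\hat V^{\mathrm T}$. With $R=\hat V^{\mathrm T}V$, the lemma reads
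$$R^{\mathrm T}\,\hat\Lambda^s\hat V^{\mathrm T}=\Lambda^sV^{\mathrm T}+tX_s+\mathrm O(t^2).\tag{5}$$

First take $s=0$. Since $f_0$ is constant above $c$, we have $X_0V=0$. Multiplying (5) on the right by $V$ therefore gives $R^{\mathrm T}R=I+\mathrm O(t^2)$. So the singular values of $R$ are $1+\mathrm O(t^2)$, and replacing them by $1$ yields an orthogonal matrix $Q=R+\mathrm O(t^2)$.

Now take $s=\pm\frac12$. The matrices $\hat\Lambda^{s}\hat V^{\mathrm T}$ are the two outputs of the algorithm. They stay bounded as $t\to0$, so (5) remains true with $Q$ in place of $R$. Its left-hand sides are then the required $\hat L$ and $\hat L^\sharp$, with $\chi=X_{1/2}$ and $\psi=X_{-1/2}$.

Finally, orthonormality of the $\vec v_j$ gives $\|X_s\|\le\max|m_{ij}|\,\|\beta\|\le\frac12\max|m_{ij}|\,\|\phi\|$, the maximum being over $i\le k$ and $j\le n$. For $s=\pm\frac12$ and $i\le k$,
$$|m_{ij}|\le\tfrac12\lambda_k^{s-1}\quad(j\le k),\qquad\qquad|m_{ij}|=\frac{\lambda_i^s}{\lambda_i-\lambda_j}\le\frac{\lambda_i^s}{g}\quad(j>k),\tag{6}$$
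the first by the mean value theorem. Since $\lambda_i^{1/2}\le\lambda_1^{1/2}$ and $\lambda_i^{-1/2}\le\lambda_k^{-1/2}$, both bounds follow, even with the sum in each bracket replaced by the larger of its two terms. □

*Remark.* The proof allows repeated eigenvalues on either side of the gap, and negative eigenvalues of any size. The eigenvectors $\hat V$ need not be chosen continuously in $t$.

### 4.2 The best constants

A closer look at (6) removes the first term of each bound, and the dependence on $\lambda_1$.

**Proposition 4** *The matrices constructed above satisfy*
$$\|\chi\|\le\frac{\lambda_k^{1/2}}{2\sqrt2\,g}\,\|\phi\|,\qquad\|\psi\|\le\frac{1}{2\sqrt2\,\lambda_k^{1/2}g}\,\|\phi\|.$$
*For any given $\lambda_1,\dots,\lambda_{k+1}$, no smaller constants are valid for all landmark sets, however $Q$ is chosen.*

*Proof.* Since $B\vec1=\vec 0$ and $\lambda_k>0$, we have $\lambda_{k+1}\ge0$ and hence $g\le\lambda_k$. Let $s=\pm\frac12$, $M=\lambda_k^s/g$ and $i\le k$. By (6), $|m_{ij}|\le M/2$ for $j\le k$, while for $j>k$
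$$|m_{ij}|\le\frac{\lambda_i^{s-1}}{1-\lambda_{k+1}/\lambda_i}\le\frac{\lambda_k^{s-1}}{1-\lambda_{k+1}/\lambda_k}=M.$$
Let $S_1$ and $S_2$ be the sums of $(\vec v_i^{\,\mathrm T}\beta\vec v_j)^2$ over $i,j\le k$ and over $i\le k<j$ respectively. Symmetry of $\beta$ gives $S_1+2S_2\le\|\beta\|^2$. Therefore
$$\|X_s\|^2\le M^2(S_1/4+S_2)\le M^2\|\beta\|^2/2\le M^2\|\phi\|^2/8 .$$

In the example of Section 3, $\|\phi\|=2\sqrt2$. By (2), any expansions of the form in Theorem 1 have $\|\chi\|\ge|\chi\vec v_{k+1}|=\lambda_k^{1/2}/g$ and $\|\psi\|\ge|\psi\vec v_{k+1}|=\lambda_k^{-1/2}/g$. These match the upper bounds. □

## 5 Discussion

We compare the argument with earlier treatments, and record where its ingredients come from.

### 5.1 The original proof

The proof in [1] begins with a change-of-basis lemma and introduces moving orthonormal bases for the leading eigenspace and its complement. It then solves three Sylvester equations, and assembles and estimates the expansions of $\hat L$ and $\hat L^\sharp$ separately. It also relies on the standard fact that the eigenspace has a first-order expansion with quadratic error.

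None of these steps is needed here. The identity (4) shows at once that the expansions exist, what their coefficients are, and why the error is quadratic. The same identity supplies $Q$.

### 5.2 Other perturbation bounds for MDS

Arias-Castro, Javanmard and Pelletier [4] prove bounds for classical scaling and triangulation that hold for perturbations of finite size, which Theorem 1 does not address. Their unperturbed configuration is exactly Euclidean of dimension $k$, and they treat the pseudoinverse by a separate inequality. Random noise models are studied by Little, Xie and Sun [5] and by Vishwanath and Arias-Castro [6]. These works have different hypotheses and conclusions, and we know of no earlier proof of the whole of Theorem 1 besides the one in [1].

### 5.3 Matrix functions

That the derivative of a matrix function is given by slopes of chords is due to Daleckii and Krein [3]; see also Bhatia [7, Theorem V.3.3]. The closest work in method is that of Carlsson [8]. He states the formula with a quadratic remainder, a form which contains Lemma 3. He also applies it to cut-off powers and spectral projections, in order to study roots of singular matrices. Equation (3) is Newton's interpolation formula with remainder, and noncommutative versions of that formula are known; see Hartmann and Lesch [9].

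### 5.4 Alignment of eigenvectors

Replacing singular values by $1$ is the classical solution of the orthogonal Procrustes problem [10]. Its use on $\hat V^{\mathrm T}V$, and the fact that it changes this matrix only to second order, are familiar in statistical eigenvector analysis, for example in Abbe, Fan, Wang and Zhong [11]. We claim neither this device nor the formula of Lemma 3. The contribution here is the derivation of all of Theorem 1 from the three cases of (4), together with the sharp constants.

## Conclusion

The stability of Landmark MDS rests on an elementary fact: a function differs from its chord by a product with two vanishing factors, and each factor contributes one power of the perturbation. For truncated powers this gives the theorem of de Silva and Tenenbaum in full. It also identifies the worst case, which comes from the chord across the gap between $\lambda_{k+1}$ and $\lambda_k$.
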